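# Michell trusses made of curves: existence in the plane and nonexistence in space for smooth loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michell's problem asks for the stress measure of least weight that equilibrates a compactly supported balanced load in $\mathbf R^n$. Bouchitté, Gangbo and Seppecher raised the question whether the least weight is attained by a superposition of curves in tension and compression. It is shown that for every $n\ge3$ the answer is negative for some load of class $\infty$, even if all rectifiable curves are admitted. The optimal stress for this load is unique and bounded. For $n=2$ the answer is positive, with curves of finite total curvature, whenever the load is locally of bounded variation outside a finite set. The positive result rests on an estimate valid in all dimensions: where the load is of bounded variation, the tensile and compressive parts of any optimal stress separately have a divergence which is a measure. The estimate comes from the curvature of the singular strata of the unit ball of symmetric matrices under the operator norm.

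**MSC 2020.** 49Q20 Primary, 74P05, 49N60, 52A20.

**Keywords.** Michell truss, lines of principal action, normal cone, operator norm.

**Contents.** 1 Introduction. 2 The general theory. 3 Trusses in the plane. 4 Membranes determined by smooth loads. 5 Two singular membranes. 6 References.

## Chapter 1. Introduction

Let $f$ be a *load*, i.e., a finite $\mathbf R^n$ valued measure with compact support in $\mathbf R^n$ whose resultant force and torque vanish. Let Sym be the space of symmetric $n\times n$ matrices with the product $a\cdot b=\operatorname{tr}(ab)$. A finite Sym valued measure $\sigma$ on $\mathbf R^n$ *equilibrates* $f$ if $-\operatorname{div}\sigma=f$, i.e.,
$$\int Ev\cdot d\sigma=\int v\cdot df\tag{1.1}$$
for every $v\in C_c^\infty(\mathbf R^n,\mathbf R^n)$, where $Ev$ is the symmetric gradient. The spectral decomposition of the density gives $\sigma=\sigma^+-\sigma^-$ with $\sigma^\pm$ positive semidefinite. Put $|\sigma|=\sigma^++\sigma^-$ and call $M(\sigma)=\operatorname{tr}|\sigma|(\mathbf R^n)$ the weight of $\sigma$. Michell's problem [12] is to minimize $M(\sigma)$ subject to (1.1). We denote the minimum by $M_0(f)$. The purpose of this paper is to decide, for smooth loads, whether a minimizer can be built from one dimensional members.

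**1.1 Definition.** Let $\Gamma$ be the set of Lipschitz curves $\gamma:[0,1]\to\mathbf R^n$ of constant speed, with the metric of $W^{1,1}$. We write $L(\gamma)$ for the length and $\tau$ for the unit tangent. The *total curvature* $\kappa(\gamma)$ is the variation of $\tau$ (zero for constant curves). The measure $\sigma_\gamma$ is defined by $\int\psi\cdot d\sigma_\gamma=\int_\gamma\tau\cdot\psi\tau\,ds$.

A *truss* is a pair $\Lambda^\pm$ of nonnegative sigma–finite Borel measures on $\Gamma$ of finite *weight* $\int L\,d(\Lambda^++\Lambda^-)$. Its *stress* is $\int\sigma_\gamma\,d\Lambda^+-\int\sigma_\gamma\,d\Lambda^-$. The truss is *optimal* for $f$ if its stress equilibrates $f$ and its weight is $M_0(f)$.

Members of variable thickness arise by superposing subarcs of one curve.

Michell's own examples show that straight bars do not suffice. Minimizers exist among measures [7, 8], and the problem describes the limit of optimal elastic shapes of vanishing mass [14, 3]. To recover the members, Bouchitté, Gangbo & Seppecher [8] introduced trusses made of curves of class $C^{1,1}$, the lines of principal action. They derived optimality conditions for such trusses and left their existence open. We refer to Bołbotowski & Bouchitté [6; Section 5] for a recent account; they obtain an existence theorem for the related problem of grillages.

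The following is our main result.

**1.2 Theorem.** *For every $n\ge3$ there exists a load $f\in C^\infty_c(\mathbf R^n,\mathbf R^n)$ with the following properties:*

(i) *$f$ has exactly one minimizer $\sigma$, which is a bounded positive semidefinite field with compact support;*

(ii) *$f$ has no optimal truss, and the infimum of the weights of trusses equilibrating $f$ is not attained;*

(iii) *$\sigma$ is continuous and of rank one on a compact set $K$ of positive volume, and on every curve of finite total curvature the points which lie in $K$ and at which $\tau\in\operatorname{ran}\sigma$ form a set of zero length.*

Item (ii) answers the question of [8] in the negative for any class of rectifiable curves. By (iii), curves of finite total curvature do not suffice even if they may have an arbitrary measurable thickness. Indeed, optimality would force all members to be in tension, and hence to be tangent to $\operatorname{ran}\sigma$ on $K$.

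In the plane the situation is the opposite. Below, $\|\cdot\|$ denotes the euclidean norm of a vector or the total variation of a vector measure.

**1.3 Theorem.** *Let $n=2$ and let $f$ be a load which outside a finite set is a function of locally bounded variation. Then $f$ has an optimal truss consisting of curves of finite total curvature. If $f\in BV(\mathbf R^2,\mathbf R^2)$, the truss can be chosen so that*
$$\int\kappa\,d(\Lambda^++\Lambda^-)\le4\|f\|+3\big(M_0(f)\,M(Ef)\big)^{1/2}.\tag{1.2}$$

Thus, among the dimensions $n\ge2$, every smooth load has an optimal truss if and only if $n=2$. We do not claim that the curves in Theorem 1.3 are of class $C^{1,1}$, and we do not settle the case of finitely many forces for $n\ge3$.

Theorem 1.3 depends on a regularity property of all minimizers. Let $\nu$ be the operator norm and $\mathrm{Sym}^1=\{a\in\mathrm{Sym}:\nu(a)\le1\}$.

**1.4 Theorem.** *Let $n\ge2$, let the load $f$ be a function of locally bounded variation on an open set $U$, let $\sigma$ be any minimizer and $\mu=\operatorname{tr}|\sigma|$. Then*
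$$\operatorname{div}|\sigma|=h\mu-af\quad\text{in }U,$$
*where $h\in L^2_{\rm loc}(U,\mu)$ and $a$ is a Borel map into $\mathrm{Sym}^1$. In particular, $\operatorname{div}\sigma^\pm$ are Radon measures on $U$. If $U=\mathbf R^n$ then $\int\|h\|^2d\mu\le nM(Ef)$.*

The origin of this estimate is the following. Formally, a stress is optimal if it lies in the normal cone to $\mathrm{Sym}^1$ at the strain $Eu$ of some displacement $u$. Šilhavý [15; Propositions 5.2.2 and 5.3.1] stratified the boundary of $\mathrm{Sym}^1$ by the multiplicities of the eigenvalues $\pm1$, and calculated the normal cones and the second fundamental forms $B$ of the strata. His formula implies
$$-z\cdot B(b,b)\ge\operatorname{tr}(b|z|b)\tag{1.3}$$
for every $z$ in the normal cone and every tangent $b$. So $\mathrm{Sym}^1$, despite its flat faces, is uniformly curved in the directions that turn the ranges of $z^\pm$. These are the only directions that enter $\operatorname{div}|\sigma|$.

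On the strata where neither eigenvalue is multiple, the normals have $\operatorname{rank}z^\pm\le1$. The failure in Theorem 1.2(ii) requires higher rank:

**1.5 Corollary.** *Let $n\ge2$ and let $f\in BV(\mathbf R^n,\mathbf R^n)$ be a load. Every minimizer for which the densities of $\sigma^\pm$ have rank at most one is the stress of an optimal truss.*

The proof of Theorem 1.4 borrows from the regularity theory of perfect plasticity [10, 5, 2] the device of testing with second derivatives of the displacement. Theorem 1.2 is proved by bending a stack of plane membranes very slightly. The normal load then determines the stress in each membrane, and yet stays smooth when that stress is wild. The wild stresses are produced by oscillations in the manner of Nash [13] and Alberti [1].

## Chapter 2. The general theory

This chapter is devoted to Theorem 1.4 and its corollary. The unit matrix is denoted by $\mathbf 1$.

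### 2.1 Optimality conditions

Write $\sigma=z\mu$ with $\mu=\operatorname{tr}|\sigma|$ and $\operatorname{tr}|z|=1$. If $\sigma$ equilibrates $f$ then
$$\int\zeta\,Ev\cdot d\sigma=\int\zeta v\cdot df-\int v\cdot z\nabla\zeta\,d\mu\tag{2.1.1}$$
for smooth $\zeta$ and $v$, one of which has compact support. A cutoff extends (1.1) to all smooth $v$ with bounded gradient. The following duality is standard [7, 8].

**2.1.1 Proposition.** *Every load has a minimizer. There is a continuous $u$ of polynomial growth, with $Eu\in L^\infty(\mathbf R^n,\mathrm{Sym}^1)$, such that for every minimizer and every $\zeta\in C_c^\infty$,*
$$\int\zeta\,d\mu=\int\zeta u\cdot df-\int u\cdot z\nabla\zeta\,d\mu.\tag{2.1.2}$$

*Proof* Let $m$ be the supremum of $\int v\cdot df$ over $v\in C_c^\infty$ with $\nu(Ev)\le1$. Apply the inequalities of Korn and Morrey on dyadic balls. They show that these $v$, modulo infinitesimal rigid motions, are locally equicontinuous and have uniform polynomial growth. Hence $m<\infty$. The Hahn–Banach and Riesz theorems give $\sigma$ satisfying (1.1) with $M(\sigma)=m$, and so $m=M_0(f)$.

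Let $u$ be a locally uniform limit, modulo rigid motions, of a maximizing sequence $v_k$. For any minimizer, the nonnegative measures $\mu-Ev_k\cdot\sigma$ have masses tending to $0$. Thus (2.1.2) follows from (2.1.1). □

**2.1.2 Remark.** *If the load $f$ is in $L^1$ then the infimum of the weights of trusses equilibrating $f$ is $M_0(f)$, even if only segments are used.*

*Proof* Let $\rho$ be a radially decreasing mollifier and $\sigma$ a minimizer. For a unit vector $\tau$, the field $\rho\,\tau\otimes\tau$ is a superposition, of weight $1$, of chords of the balls $\{\rho>c\}$. Hence $\sigma*\rho$ is the stress of a truss of weight $M_0(f)$.

There remains the load $g=f-f*\rho$, and $\|g\|$ can be made arbitrarily small. Transfer $g$ by segments to the vertices of a fixed large simplex, and equilibrate the resulting forces by its edges. This takes a weight at most $C\|g\|$. □

### 2.2 The curvature inequality

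Let $P_t=e^{t\Delta}$ be the heat semigroup and put $\varepsilon=Eu$, $u_t=P_tu$, $\varepsilon_t=Eu_t$. The values of $\varepsilon_t$ lie in $\mathrm{Sym}^1$. The next lemma is a finite form of (1.3).

**2.2.1 Lemma.** *Let $z=\sum_i\lambda_i\tau_i\otimes\tau_i$ with $\tau_i$ orthonormal and $\sum_i|\lambda_i|=1$. Then*
$$\sum_i|\lambda_i|\,\|a\tau_i-(\operatorname{sgn}\lambda_i)\tau_i\|^2\le2(1-a\cdot z)\tag{2.2.1}$$
*for every $a\in\mathrm{Sym}^1$, and at every point of $\mathbf R^n$,*
$$\sum_{i,k}|\lambda_i|\,\|(\partial_k\varepsilon_t)\tau_i\|^2\le(1-\varepsilon_t\cdot z)/t.\tag{2.2.2}$$

*Proof* Inequality (2.2.1) follows from $(\mathbf 1\mp a)^2\le2(\mathbf 1\mp a)$.

For bounded $w$ one has
$$\sum_k\|\partial_kP_tw\|^2\le P_t(\|w\|^2)/(2t).$$
This is Bessel's inequality for the coordinate functions under the gaussian measure; see also [4; Section 4.7]. Apply it to $w=\varepsilon\tau_i-(\operatorname{sgn}\lambda_i)\tau_i$, sum with the weights $|\lambda_i|$, and use (2.2.1) under $P_t$. □

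### 2.3 The divergence of $|\sigma|$

**2.3.1 Proof of Theorem 1.4.** We use Lemma 2.2.1 at each point $x$ with $z=z(x)$. Put
$$s_t=1-\varepsilon_t\cdot z\ge0,\qquad h_t=\sum_i\lambda_i(\partial_{\tau_i}\varepsilon_t)\tau_i.$$
By (2.2.2) and the Schwarz inequality,
$$\|h_t\|^2\le s_t/t,\qquad\|z\operatorname{div}\varepsilon_t\|^2\le ns_t/t.\tag{2.3.1}$$
Let $\eta\in C_c^\infty(U)$ and $D(t)=\int\eta^2s_t\,d\mu$. Since $u_t\to u$ locally uniformly, (2.1.1) and (2.1.2) give $D(0+)=0$. Furthermore, by (2.1.1),
$$D'(t)=-\int\eta^2\Delta u_t\cdot df+\int\Delta u_t\cdot z\nabla(\eta^2)\,d\mu.$$
Here we insert the identity
$$\Delta u_t=2\operatorname{div}\varepsilon_t-\nabla\operatorname{tr}\varepsilon_t.$$
We integrate by parts in the first integral. In the second we use (2.1.1) with $\zeta=\operatorname{tr}\varepsilon_t$ and $v=\nabla(\eta^2)$. The result is
$$\begin{aligned}D'(t)={}&\int\big(2\varepsilon_t-(\operatorname{tr}\varepsilon_t)\mathbf 1\big)\cdot dE(\eta^2f)+\int\operatorname{tr}\varepsilon_t\,\nabla^2(\eta^2)\cdot d\sigma\\&-\int\operatorname{tr}\varepsilon_t\,\nabla(\eta^2)\cdot df+2\int z\operatorname{div}\varepsilon_t\cdot\nabla(\eta^2)\,d\mu.\end{aligned}$$
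By (2.3.1), $D'\le\alpha+\beta(D/t)^{1/2}$, where
$$\alpha=n\Big(M(E(\eta^2f))+\int\nu(\nabla^2(\eta^2))\,d\mu+\|\nabla(\eta^2)\cdot f\|\Big),\qquad\beta^2=16n\int\|\nabla\eta\|^2d\mu.$$
Hence $D^*(t)=\sup_{(0,t]}D$ satisfies $D^*\le\alpha t+2\beta(tD^*)^{1/2}$, and so
$$\int\eta^2\|h_t\|^2d\mu\le D(t)/t\le(\sqrt\alpha+2\beta)^2.\tag{2.3.2}$$

Let now $v\in C_c^\infty(U,\mathbf R^n)$ and test (1.1) with $\varepsilon_tv$:
$$\int\varepsilon_tv\cdot df=\int\Big(\sum_i\lambda_i\,\varepsilon_t\tau_i\cdot\partial_{\tau_i}v+v\cdot h_t\Big)d\mu.$$
By (2.2.1), the sum differs from $|z|\cdot Ev$ by at most $\|\nabla v\|(2s_t)^{1/2}$, which tends to $0$ in $L^1(\mu)$. Along a sequence $t\to0$ we have $h_t\to h$ weakly in $L^2_{\rm loc}(U,\mu)$, and $\varepsilon_t\to a$ weakly\* in $L^\infty$ with respect to the variation of $f$. This proves the formula for $\operatorname{div}|\sigma|$, and $\sigma^\pm=(|\sigma|\pm\sigma)/2$.

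If $U=\mathbf R^n$, take $\eta=\eta_0(\cdot/R)$ with $\eta_0=1$ near $0$ and let $R\to\infty$. Then $\alpha\to nM(Ef)$ and $\beta\to0$ in (2.3.2). □

**2.3.2 Proof of Corollary 1.5.** We use Smirnov's theorem [16; Theorems A and C]: a finite vector measure $V$ on a euclidean space, whose divergence is a finite measure, is a superposition of the measures $\tau\,ds$ of rectifiable curves, and the variation of $V$ is the same superposition of the measures $ds$.

Write $\sigma^+=e\otimes e\,\mu^+$ with $\|e\|=1$. Let $V=(\sigma^+\xi,0)\otimes d\xi$ on $\mathbf R^n\times\mathbf R^n$, where $d\xi$ is the surface measure of the unit sphere. By Theorem 1.4, $\operatorname{div}V$ is a finite measure. The curves given by Smirnov's theorem have tangents $(\pm e,0)$. Their projections on the first factor therefore have the stress $(\int|e\cdot\xi|\,d\xi)\,\sigma^+$, a constant multiple of $\sigma^+$. The same applies to $\sigma^-$. □

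## Chapter 3. Trusses in the plane

Throughout the chapter $n=2$. We show that a positive semidefinite stress whose divergence is a measure can be replaced by curves without changing the divergence.

### 3.1 Finite webs

A *web* is a finite set of nodes together with numbers $c_{xy}=c_{yx}\ge0$ assigned to pairs of distinct nodes. The bar $[x,y]$ has the thickness $c_{xy}\|x-y\|$. The web equilibrates the load $g$ with the atoms $g_x=\sum_yc_{xy}(x-y)$. The first step below is the classical star–mesh transformation; for related operations on webs see [9].

**3.1.1 Lemma.** *If a web equilibrates $g$, then $g$ is equilibrated by $\int\sigma_\gamma\,d\Lambda$, where $\Lambda\ge0$ is carried by polygons of length at most $1$ in the convex hull of the nodes, and*
$$\int\kappa\,d\Lambda\le\tfrac\pi2\|g\|,\qquad\Lambda(\Gamma)\le2\|g\|+\int x\cdot dg.$$

*Proof* Among the webs with the same nodes and load, choose one with the least sum of thicknesses. We claim that the bars issuing from any node $x$ lie in a closed halfplane with $x$ on its boundary.

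Otherwise there are $b_y\in[0,c_{xy}]$ with $b=\sum b_y>0$ and $\sum b_y(y-x)=0$. Decrease $c_{xy}$ by $b_y$ and increase $c_{yy'}$ by $b_yb_{y'}/b$. The load is unchanged. By the triangle inequality the added thickness is at most $\sum b_y(1-b_y/b)\|y-x\|$. This is less than the removed thickness, a contradiction.

Thus in a suitable frame the bars at $x$ have directions $(\cos\theta_i,\sin\theta_i)$ with $0\le\theta_i\le\pi$. Their thicknesses $w_i$ satisfy
$$\sum w_i\sin\theta_i\le\|g_x\|,\qquad\Big|\sum w_i\cos\theta_i\Big|\le\|g_x\|.$$
Pair as much as possible of the thickness of the bars with $\theta_i\le\pi/2$ with that of the bars with $\theta_j>\pi/2$. A pair turns by the angle
$$\theta_i+\pi-\theta_j\le\tfrac\pi2(\sin\theta_i+\sin\theta_j).$$
Hence the weighted turning at $x$ is at most $\frac\pi2\|g_x\|$. Since $1-|\cos\theta|\le\sin\theta$, the unpaired thickness is at most $2\|g_x\|$.

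Give each of the two orientations of a bar one half of its thickness. The pairings define a flow on a finite directed graph whose vertices are the oriented bars. The sources and sinks are at the unpaired ends. Decompose this flow into paths and cycles. The paths have total mass at most $\|g\|$. A closed polygon turns by at least $2\pi$, so the cycles have total mass at most $\|g\|/4$.

Finally, cut each polygon into at most $1+L$ pieces of length at most $1$. The integral of $L$ equals $\int x\cdot dg$ by (1.1) with $v=x$, and the estimates follow. □

### 3.2 Passage to the limit

**3.2.1 Proposition.** *Let $\sigma$ be a positive semidefinite measure with compact support in $\mathbf R^2$ such that $g=-\operatorname{div}\sigma$ is a finite measure. Then there is a finite measure $\Lambda\ge0$ on $\Gamma$ such that $\int\sigma_\gamma\,d\Lambda$ equilibrates $g$ and*
$$\int L\,d\Lambda=M(\sigma),\qquad\int\kappa\,d\Lambda\le\tfrac\pi2\|g\|.$$

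*Proof* A mollification of $\sigma$ has the form $\int\rho(\cdot-x)\,\tau\otimes\tau\,dm(x,\tau)$ with $m\ge0$, and its divergence has norm at most $\|g\|$. It can be approximated in $C^1$ by finite sums
$$\sigma'=\sum_ja_j\,\xi_j\otimes\xi_j,\qquad0\le a_j\in C_c^\infty,\quad\xi_j\in\mathbf Z^2.$$
On the lattice $\delta\mathbf Z^2$ give the bar $[x,x+\delta\xi_j]$ the coefficient $a_j(x)$. The load of this web at the node $x$ is $-\delta^2\operatorname{div}\sigma'(x)+O(\delta^3)$. A diagonal choice gives webs in a fixed ball whose loads $g_k$ converge weakly\* to $g$, with $\limsup\|g_k\|\le\|g\|$.

Let $\Lambda_k$ be given by Lemma 3.1.1. The function $\kappa$ is lower semicontinuous on $\Gamma$. By Helly's theorem, the curves in a closed ball with $L\le1$ and $\kappa\le N$ form a compact set. Hence the $\Lambda_k$ are bounded and tight, and a subsequence converges narrowly to some $\Lambda$ which satisfies the bound on $\kappa$.

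The function $\gamma\mapsto\int Ev\cdot d\sigma_\gamma$ is continuous and bounded on $\{L\le1\}$, so the limit equilibrates $g$. Taking $v=x$ we obtain $\int L\,d\Lambda=\int x\cdot dg=M(\sigma)$. □

**3.2.2 Proof of Theorem 1.3.** Let $\sigma$ be a minimizer and $U$ the complement of the exceptional finite set. Let $\chi$ be a cutoff equal to $1$ near $0$ and $a\in\mathrm{Sym}$. Testing (1.1) with $\chi((x-p)/r)\,a(x-p)$ and letting $r\to0$ shows that $\sigma(\{p\})=0$ for every $p$. Thus $\sigma^\pm=\sum_j\chi_j\sigma^\pm$ for a locally finite partition of unity $\chi_j\in C_c^\infty(U)$.

By Theorem 1.4, Proposition 3.2.1 applies to each $\chi_j\sigma^\pm$. The sums $\Lambda^\pm$ of the resulting measures form a truss of weight $M(\sigma)$ which equilibrates $f$. Almost all its curves have $\kappa<\infty$.

If $0\ne f\in BV$, take $U=\mathbf R^2$ and $\sum_j\|\nabla\chi_j\|\le\delta$. Then
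$$\sum_{j,\pm}\|\operatorname{div}(\chi_j\sigma^\pm)\|\le2\|f\|+\big(2M_0(f)M(Ef)\big)^{1/2}+\delta M_0(f),$$
and (1.2) follows for small $\delta$. □

## Chapter 4. Membranes determined by smooth loads

From now on $n\ge3$, and $Z\subset[0,1]$ is a fixed compact nowhere dense set of positive measure. By a *membrane* we mean a bounded, compactly supported field $A=A(t,y)$ of positive semidefinite $2\times2$ matrices on $\mathbf R^2$ such that

- $\operatorname{div}A$ is of class $\infty$ on $\mathbf R^2$;
- $A$ is of class $\infty$ outside $Z\times\mathbf R$.

We show that every membrane occurs in the unique minimizer for a smooth load.

### 4.1 The layers

Let $\rho=\rho(p)$ be a nonnegative function in $C_c^\infty(\mathbf R^{n-2})$ with integral $1$, and write $r=p_1$. Choose $R$ so that the support of $\rho(p)A(t,y)$ lies in the ball $B_R$.

Given a smooth function $\theta:\mathbf R\to\mathbf R$, put $T=(\cos\theta,\sin\theta)$ and $N=(-\sin\theta,\cos\theta)$. We regard these also as vectors in $\mathbf R^n$. Define
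$$\Phi(t,y,p)=\Big(\int_0^sT+rN(s),\ y,\ p_2,\dots,p_{n-2}\Big),\qquad\text{where }\ t=s-r\theta(s).$$
If $\theta$ is small in $C^1$, then $\Phi$ is a smooth diffeomorphism on $B_{4R}$, close to a permutation of the coordinates. We may assume $\Phi(B_R)\subset B_{2R}$ and $\operatorname{cl}B_{2R}\subset\Phi(B_{4R})$.

Direct differentiation shows that $\Phi$ preserves volume and that
$$\partial_t\Phi=T,\quad\partial_y\Phi=e_3,\quad\partial_tT=kN,\quad\partial_tN=-kT,\qquad k=\frac{\theta'(s)}{1-r\theta'(s)}.$$
Thus each *layer* $p=\text{const}$ is a piece of a cylinder with isometric coordinates $(t,y)$. To a symmetric $2\times2$ matrix $b$ we associate
$$\hat b=b_{11}T\otimes T+b_{12}(T\otimes e_3+e_3\otimes T)+b_{22}e_3\otimes e_3.$$
If a vectorfield $v$ has the components $v_T,v_N,v_3$ along $T,N,e_3$, then
$$Ev\cdot\hat b=b_{11}(\partial_tv_T-kv_N)+b_{12}(\partial_yv_T+\partial_tv_3)+b_{22}\partial_yv_3.\tag{4.1.1}$$
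Define $\sigma$ by $\sigma\circ\Phi=\rho\hat A$, extended by zero. By (4.1.1), $\sigma$ equilibrates the load $f$ given by
$$f\circ\Phi=-\rho\big[(\operatorname{div}A)_1T+(\operatorname{div}A)_2e_3+kA_{11}N\big].\tag{4.1.2}$$

**4.1.1 Lemma.** *The function $\theta$ can be chosen arbitrarily small in $C^1$, with $\theta'\ne0$ on a dense open set, and such that $f$ is of class $\infty$.*

*Proof* Take pairwise disjoint bounded open intervals $I_j$ whose closures miss $Z$ and whose union is dense in $\mathbf R$. Let $\theta_j$ be a smooth function which vanishes outside $I_j$ and has exactly one critical point in $I_j$. For small $c>0$ and $|r|\le4R$, the map $s\mapsto s-rc\theta_j(s)$ preserves $\operatorname{cl}I_j$. Hence
$$F_{j,c}(s,y,r)=c\,\theta_j'(s)\,A_{11}(s-rc\theta_j(s),y)$$
is smooth, and each of its derivatives tends uniformly to $0$ as $c\to0$.

Choose $c_j>0$ so small that $c_j\theta_j$ and $F_{j,c_j}$ have $C^j$ norms below $2^{-j}\delta$, where $\delta$ is small. Put $\theta=\sum_{j\ge1}c_j\theta_j$. Then $(1-r\theta')kA_{11}=\sum_jF_{j,c_j}$ is smooth, and so is (4.1.2). □

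### 4.2 Uniqueness

**4.2.1 Proposition.** *With $\theta$ as in Lemma 4.1.1, $\sigma$ is the only minimizer for $f$.*

*Proof* The first step is known; see [9; Theorem 2.2]. If $\sigma'$ equilibrates $f$, then (1.1) with $v=x$ gives $\operatorname{tr}\sigma'(\mathbf R^n)=M(\sigma)$. Hence $\sigma$ is a minimizer and every minimizer $\sigma'$ is positive semidefinite.

Fix such a $\sigma'$. Test with $v=\nabla\psi$, where $\psi$ is smooth, vanishes on $B_{2R}$, and has a bounded hessian which is positive definite outside $\operatorname{cl}B_{2R}$. This shows that $\sigma'$ is supported in $\operatorname{cl}B_{2R}$.

Next consider, on $\Phi(B_{4R})$, the field
$$v=r(N+\theta T)-\int_0^s\theta N+\sum_{i\ge4}x_ie_i.$$
In the variables $(s,r)$ one has $\partial_sv=-(1-r\theta')\theta N$ and $\partial_rv=N+\theta T$. Therefore
$$Ev=N\otimes N+\sum_{i\ge4}e_i\otimes e_i,$$
and so $\int Ev\cdot d\sigma'=\int Ev\cdot d\sigma=0$. Being positive semidefinite, $\sigma'$ is tangential to the layers.

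Consequently $\sigma'-\sigma$ is the image under $\Phi$ of $\hat b$, where $b$ is a compactly supported measure with values in symmetric $2\times2$ matrices. By (4.1.1),
$$\partial_tb_{11}+\partial_yb_{12}=0,\qquad\partial_tb_{12}+\partial_yb_{22}=0,\qquad kb_{11}=0.\tag{4.2.1}$$
These equations contain no derivatives in $p$. After disintegrating $b$ with respect to $p$, we may assume that $p$ is fixed.

For $\xi\in C^\infty(\mathbf R)$ consider the measure $F=\int\xi(y)\,b_{11}(\cdot,dy)$ on the $t$ axis. By (4.2.1), $F''=\int\xi''(y)\,b_{22}(\cdot,dy)$ is a finite measure. Thus $F$ is a continuous function. It vanishes on the dense open set where $k\ne0$, hence everywhere. Therefore $b_{11}=0$. The first two equations and the compactness of the support now give $b_{12}=0$ and then $b_{22}=0$. □

## Chapter 5. Two singular membranes

Put $G_0=Z\times[0,1]$ and let $\mathscr L$ be the Lebesgue measure in $\mathbf R^2$. Both fields below are limits of sequences $A_{k+1}=A_k+C_k$. Here $A_0$ is constant, and $C_k$ is smooth, divergence free and supported in the $2^{-k}$ neighborhood of $G_0$. Such a limit is of class $\infty$ outside $G_0$.

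The increments are built as follows. Let $a\in C_c^\infty(\mathbf R^2)$, let $\xi,\xi^\perp$ be orthonormal, and let $b$ be smooth and $1$–periodic with mean $0$. Write $b=H''$ with $H$ periodic. The field
$$\operatorname{cof}\nabla^2\big(\lambda^{-2}a\,H(\lambda\xi^\perp\cdot x)\big)=a\,b(\lambda\xi^\perp\cdot x)\,\xi\otimes\xi+O(1/\lambda)\tag{5.1}$$
is symmetric, divergence free and supported in the support of $a$. We also use the fact that a bounded periodic function of $\lambda\xi^\perp\cdot x$ converges weakly\* to its mean as $\lambda\to\infty$.

### 5.1 A rough principal direction

By Jarník [11] there is a continuous $W:\mathbf R\to[-\frac1{20},\frac1{20}]$ which has a finite approximate derivative at no point of $(0,1)$. Put $Q(t,y)=(1,W(t))\otimes(1,W(t))$.

**5.1.1 Lemma.** *There is a continuous, divergence free, positive semidefinite field $A$ on $\mathbf R^2$, of class $\infty$ outside $G_0$, which equals $Q$ on a compact set $G\subset G_0$ with $\mathscr L(G)>0$.*

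*Proof* Put $\delta_k=4^{-k}$ and $\eta_k=2^{-k}/100$. We construct positive definite fields $A_k$ and decreasing compact sets $G_k$ such that
$$\nu(A_k-Q-\delta_k\mathbf 1)<\delta_k/10\quad\text{on }G_k.\tag{5.1.1}$$
For $k=0$ take $A_0=e_1\otimes e_1+\mathbf 1$.

Given $A_k$, let $O$ be a small open neighborhood of $G_k$ on which (5.1.1) holds. Let $\chi\in C_c^\infty(O)$ have values in $[0,1]$ and equal $1$ on $G_k$. Put $D=A_k-Q-\delta_{k+1}\mathbf 1$. If $\xi_1,\xi_2,\xi_3$ are unit vectors at mutual angles $2\pi/3$, then
$$D=\sum_id_i\,\xi_i\otimes\xi_i,\qquad d_i=\xi_i\cdot D\xi_i-\tfrac13\,\xi_i^\perp\cdot D\xi_i^\perp.$$
By (5.1.1), $0<d_i<\delta_k$ on $O$.

Approximate $\chi d_i$ uniformly by $a_i\in C_c^\infty(O)$ with $0\le a_i\le\delta_k$. Choose $b$ with $-1\le b\le2/\eta_k$ and with $b=-1$ outside a fraction $\eta_k$ of the period. Let $C_k$ be the sum of the three fields (5.1) formed with $a_i$ and $\xi_i$. Let $G_{k+1}$ be the part of $G_k$ where $b(\lambda\xi_i^\perp\cdot x)=-1$ for all $i$.

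If the approximation is close and $\lambda$ is large, then
$$C_k\ge-\chi D-\tfrac{\delta_k}{100}\mathbf 1\ \text{ on }O,\qquad\nu(C_k+D)\le\tfrac{\delta_k}{100}\ \text{ on }G_{k+1},$$
and $\mathscr L(G_{k+1})\ge(1-4\eta_k)\mathscr L(G_k)$. The second inequality gives (5.1.1) for $k+1$. The first shows that $A_{k+1}$ is positive definite, because on $O$
$$A_k-\chi D=(1-\chi)A_k+\chi(Q+\delta_{k+1}\mathbf 1)\ge\tfrac14\delta_k\mathbf 1.$$
Finally $\nu(C_k)\le C\delta_k/\eta_k=O(2^{-k})$, so the $A_k$ converge uniformly. Take their limit and $G=\bigcap G_k$. □

### 5.2 Walls

The second field contains many thin walls. They transmit the stress, but they cannot transmit enough curves.

**5.2.1 Lemma.** *There is a bounded, divergence free, positive semidefinite field $A$ on $\mathbf R^2$, of class $\infty$ outside $G_0$, such that no superposition $\int\sigma_\gamma\,d\Lambda$ with $\Lambda\ge0$ equals $A\mathscr L$ on a neighborhood of $G_0$.*

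*Proof* Put
$$S=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad B_1=\tfrac75e_2\otimes e_2,\qquad B_2=\tfrac75e_1\otimes e_1.$$
Let $\delta=1/100$, $\eta_k=2^{-k}\delta/20$ and $\delta_k=\delta-10\eta_k$, so that $\delta_{k+1}-\delta_k=5\eta_k$. The matrices $S-B_i-\delta\mathbf 1$ are positive definite. Starting from $A_0=S$, we construct positive definite $A_k$ and decreasing compact sets $G_k$ with $\nu(A_k-S)<\delta_k$ on $G_k$.

At the step $k$ let $i=1$ or $2$ according to the parity of $k$. Choose a cutoff $\chi$ with values in $[0,1]$, supported close to $G_k$ in the set where $\nu(A_k-S)<\delta_k$. We require $\chi=1$ on an open set $O_k\supset G_k$ with $\mathscr L(O_k)\le\mathscr L(G_k)+\eta_k$.

Choose $b$ with $-1\le b\le3\eta_k$ such that, in one period, $b=-1$ on an interval of length $\eta_k$ and $b\ge0$ outside an interval of length $2\eta_k$. Let $\beta\ge0$ be smooth and $1$–periodic with mean $1$, supported where $b=-1$. By (5.1) there is a divergence free field
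$$C_k=\chi\,b(\lambda_kx_i)B_i+O(1/\lambda_k).$$
Put
$$G_{k+1}=G_k\cap\{b(\lambda_kx_i)\ge0\},\qquad\omega_k(x)=1_{O_k}(x)\,\beta(\lambda_kx_i).$$
We take $\lambda_k\ge k^2$ so large that

- the error term in $C_k$ has operator norm at most $\eta_k/2$;
- $O_k$ contains the closed $k/\lambda_k$ neighborhood of $G_k$;
- $\int\omega_k\,d\mathscr L\le\mathscr L(G_k)+2\eta_k$ and $\mathscr L(G_{k+1})\ge(1-3\eta_k)\mathscr L(G_k)$.

Then $A_{k+1}\ge S-B_i-\delta\mathbf 1$ on the support of $\chi$. Also $C_k\le5\eta_k\mathbf 1$ everywhere, and $\nu(C_k)\le5\eta_k$ on $G_{k+1}$. This completes the step.

The sequence $A_k-\delta_k\mathbf 1$ decreases and is bounded below. Hence the $A_k$ converge pointwise and boundedly to a divergence free positive semidefinite field $A$. The set $G=\bigcap G_k$ has positive measure, and
$$\nu(A-S)\le\delta\ \text{ on }G,\qquad A\le S-B_i+\delta\mathbf 1\ \text{ where }\omega_k>0.\tag{5.2.1}$$

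Fix $i$ and let $k\to\infty$ through the corresponding parity. We claim that for every rectifiable curve, with $\tau_i$ the $i$th component of its tangent,
$$\int_\gamma1_G|\tau_i|\,ds\le\liminf\int_\gamma\omega_k|\tau_i|\,ds.\tag{5.2.2}$$
Parameterize $\gamma$ by arc length and put $l_k=k/\lambda_k$. If $\gamma(s)\in G$ and $s+l_k\le L(\gamma)$, then the arc over $[s,s+l_k]$ lies in $O_k$. Since $\beta$ is nonnegative with mean $1$,
$$\frac1{l_k}\int_s^{s+l_k}\omega_k(\gamma)|\gamma_i'|\ \ge\ \frac{|\gamma_i(s+l_k)-\gamma_i(s)|}{l_k}-\frac1k.$$
The right hand side tends to $|\gamma_i'(s)|$ for almost every $s$. Integration in $s$, Fatou's lemma and Fubini's theorem give (5.2.2).

Suppose now that $\int\sigma_\gamma\,d\Lambda=A\mathscr L$ near $G_0$. By the Schwarz inequality and (5.2.1), for large $k$,
$$\int\!\!\int_\gamma\omega_k|\tau_i|\,ds\,d\Lambda\le\Big(\int\omega_kA_{ii}\,d\mathscr L\Big)^{1/2}\Big(\int\omega_k\operatorname{tr}A\,d\mathscr L\Big)^{1/2}\le2.3\int\omega_k\,d\mathscr L,$$
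because $2.01\times2.62<2.3^2$. Using (5.2.2) and Fatou's lemma for $i=1,2$, we obtain
$$\int\!\!\int_\gamma1_G(|\tau_1|+|\tau_2|)\,ds\,d\Lambda\le4.6\,\mathscr L(G).$$
On the other hand, every unit vector satisfies $|\tau_1|+|\tau_2|\ge1+\frac45\tau_1\tau_2$. So the same integral is at least
$$\int_G\big(\operatorname{tr}A+\tfrac45A_{12}\big)\,d\mathscr L\ge4.7\,\mathscr L(G),$$
a contradiction. □

### 5.3 The counterexample

**5.3.1 Proof of Theorem 1.2.** Multiply the fields of Lemmas 5.1.1 and 5.2.1 by a nonnegative smooth cutoff equal to $1$ near $G_0$. The products are membranes, since the gradient of the cutoff is supported where the fields are smooth. Translate the second one in the direction $y$ until the supports are disjoint, and let $A$ be the sum. Let $\sigma$ and $f$ be constructed from $A$ as in Chapter 4.

(i): This is Lemma 4.1.1 and Proposition 4.2.1.

(ii): By (i), an optimal truss would have the stress $\sigma$. Comparing its weight with $\int\operatorname{tr}\sigma=M_0(f)$ gives $\int L\,d\Lambda^-=0$. Thus $\sigma=\int\sigma_\gamma\,d\Lambda^+$.

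Since $\sigma$ is tangential to the layers, $p$ is constant on almost every nonconstant curve. The coordinates $(t,y)$ are isometric on the layers and $\int\rho=1$. Hence the images of the curves in the $(t,y)$ plane have the stress $A\mathscr L$. This contradicts Lemma 5.2.1. The assertion about the infimum follows from Remark 2.1.2.

(iii): Let $G$ be the set from Lemma 5.1.1, let $J$ be a closed ball on which $\rho>0$, and put $K=\Phi(G\times J)$. On $K$ the field $\sigma$ is continuous and its range is spanned by $T+W(t)e_3$.

Suppose that a curve of finite total curvature is tangent to this direction in $K$ for a set of parameters of positive measure. Along the curve, the coordinates $t,y$ locally have derivatives of bounded variation. On the set in question, $t'\ne0$ and $y'=W(t)t'$. Choose a density point of this set at which $t'$ is continuous. Near this point $t$ is a bilipschitz parameter and $y'/t'$ has bounded variation.

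Thus $W$ agrees with a function of bounded variation on a subset of $Z$ of positive measure. Such a function is differentiable almost everywhere, so $W$ has a finite approximate derivative at some point of $(0,1)$. This contradicts the choice of $W$. □

## Chapter 6. References

1 Alberti, G.: *A Lusin type theorem for gradients* J. Funct. Anal. **100** (1991) 110–118

2 Babadjian, J.-F.; Giacomini, A.; Mora, M. G.: *Spatial regularity for general yield criteria in dynamic and quasi-static perfect plasticity* (2024) arXiv:2411.02167

3 Babadjian, J.-F.; Iurlano, F.; Rindler, F.: *Shape optimization of light structures and the vanishing mass conjecture* (2021) arXiv:2102.09911

4 Bakry, D.; Gentil, I.; Ledoux, M.: *Analysis and geometry of Markov diffusion operators* Cham, Springer (2014)

5 Bensoussan, A.; Frehse, J.: *Asymptotic behaviour of the time dependent Norton–Hoff law in plasticity theory and $H^1$ regularity* Comment. Math. Univ. Carolin. **37** (1996) 285–304

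6 Bołbotowski, K.; Bouchitté, G.: *Kantorovich–Rubinstein duality theory for the Hessian* (2024) arXiv:2412.00516

7 Bouchitté, G.; Buttazzo, G.: *Characterization of optimal shapes and masses through Monge–Kantorovich equation* J. Eur. Math. Soc. **3** (2001) 139–168

8 Bouchitté, G.; Gangbo, W.; Seppecher, P.: *Michell trusses and lines of principal action* Math. Models Methods Appl. Sci. **18** (2008) 1571–1603

9 Bouchitté, G.; Mattei, O.; Milton, G. W.; Seppecher, P.: *On the forces that cable webs under tension can support and how to design cable webs to channel stresses* (2018) arXiv:1810.12421

10 Fuchs, M.; Seregin, G.: *Variational methods for problems from plasticity theory and for generalized Newtonian fluids* Berlin, Springer (2000)

11 Jarník, V.: *Sur la dérivabilité des fonctions continues* Spisy Přírodov. Fak. Univ. Karlovy **129** (1934) 3–9

12 Michell, A. G. M.: *The limits of economy of material in frame-structures* Phil. Mag. **8** (1904) 589–597

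13 Nash, J.: *$C^1$ isometric imbeddings* Ann. of Math. **60** (1954) 383–396

14 Olbermann, H.: *Michell truss type theories as a Γ-limit of optimal design in linear elasticity* (2019) arXiv:1909.05791

15 Šilhavý, M.: *Differentiability of the metric projection onto a convex set with singular boundary points* J. Convex Anal. **22** (2015) 969–997

16 Smirnov, S. K.: *Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows* St. Petersburg Math. J. **5** (1994) 841–867
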